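\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\APS}{\mathop{\text{\sc aps}}}
\newcommand{\W}{\mathop{\text{\sc W}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{The Average Distance Is as Hard as All Distances:\\
Tight Reductions for Graphs with Real Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average distance of a graph, or equivalently its Wiener index, is a single number. It is an old question whether this number can be computed faster than all-pairs shortest paths (APSP). Chechik, Cohen, and Kaplan proved that the two problems are subcubic equivalent. That equivalence loses a factor of three in the exponent saved, and it no longer implies hardness now that APSP is known to be truly subcubic.

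We show that for real edge weights the two problems have the same randomized complexity, as a function of the number of nodes $n$, up to polylogarithmic factors. This holds on the real RAM and in the comparison-addition model, and it extends to computing the exact closeness centralities of all nodes. On the real RAM, APSP reduces to $O(\log^6 n)$ average distance computations and $\tilde{O}(n^2)$ additional time.

These reductions use long numbers, and we give two conditions under which short numbers suffice. An algorithm that compares only sums of a few constrained distances yields a word RAM algorithm for polynomially bounded integer APSP with the same exponent. Under the Short Integer Solution assumption, so does any algorithm, for long integer weights, that expresses the sum of distances as a combination of the weights with small coefficients. Finally, we prove unconditionally that $(\min,+)$ circuits for the sum of distances have size $\Omega(n^3)$.
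\end{abstract}

\section{Introduction}

Sums of shortest-path distances are among the oldest statistics of a network. Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$ edges, and positive edge weights $w$. We write
$$\W(v)=\sum_{u\in V}\dist(v,u)\ ,\qquad \APS(G)=\frac12\sum_{v\in V}\W(v)\ .$$
The closeness centrality of $v$ is $(n-1)/\W(v)$. The number $\APS(G)$ is the Wiener index of $G$, and dividing it by $\binom n2$ gives the average distance. We compare three exact problems.
\begin{itemize}
\item {\em All-pairs sum}: Return the number $\APS(G)$.
\item {\em All-nodes sums}: Return the $n$ numbers $\W(v)$.
\item {\em APSP}: Return all $n^2$ distances. Here we also allow directed graphs and negative weights, provided that there is no negative cycle.
\end{itemize}
Each problem reduces to the next one in $O(n^2)$ time. The question is whether asking for less output can save time. It goes back at least to Mohar and Pisanski \cite{MP88}, who asked whether the Wiener index can be found without finding the distance matrix.

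For approximation the saving is large. Chechik, Cohen, and Kaplan \cite{CCK15} estimate all the sums $\W(v)$, each with coefficient of variation $\epsilon$, from $O(\epsilon^{-2})$ single-source computations. We show that for exact computation with real weights, the saving is at most polylogarithmic.

\subsection*{Previous work}

Vassilevska Williams and Williams \cite{VW18} proved that APSP is {\em subcubic equivalent} to negative triangle detection: if one has an $O(n^{3-\delta})$ time algorithm for some $\delta>0$, then so does the other. Abboud, Grandoni, and Vassilevska Williams \cite{AGV15} added the 1-median and other centrality problems to this class. Chechik et al.\ \cite{CCK15} added the all-pairs sum, by a reduction from negative triangle detection. Lincoln, Vassilevska Williams, and Williams \cite{LVW18} gave conditional lower bounds for the Wiener index of sparse graphs.

These equivalences do not preserve the running time. The reduction of \cite{VW18} learns one entry of the output from each successful detection, so it works with many subgraphs of about $n^{1/3}$ nodes. An $O(n^{3-\delta})$ algorithm for the all-pairs sum then gives about $n^{3-\delta/3}$ time for APSP. Even a quadratic algorithm would give only $n^{8/3}$.

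This loss mattered little as long as APSP was believed to require $n^{3-o(1)}$ time. Alman and Vassilevska Williams \cite{AV26} recently refuted that hypothesis. Their algorithm takes $O(n^{2.9995})$ time for polynomially bounded integer weights, and truly subcubic time is also possible for real weights. See \cite{EZ26,FPS26} for further work on the real case. All problems in the class are therefore truly subcubic, and we would like to know which of them share the exponent of APSP. To our knowledge, this was not known for any distance statistic that is a single number.

\subsection*{Contributions and overview}

All our machines have $O(\log n)$-bit words and access to random bits. A {\em comparison-addition} algorithm also has real registers, which initially hold the weights and the constant $1$. It can copy, add, subtract, and compare them in unit time. This is the usual model for shortest paths with real weights \cite{Fre76,Pet04}. The {\em real RAM} can also multiply and divide reals. An algorithm may err with probability $1/n$ on each $n$-node input. Throughout, $T(n)\geq n^2$ is a polynomially bounded worst-case running time, and $\tilde O$ hides powers of $\log n$.

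Our first reduction uses only the value of the all-pairs sum.

\begin{theorem}\label{oracle:thm}
APSP on $n$ nodes with real weights can be solved using $O(\log^6 n)$ computations of the all-pairs sum of real-weighted undirected graphs with $3n$ nodes, and $O(n^2\log^6 n)$ additional time. The reduction is randomized, and its only operations on reals are addition, subtraction, comparison, and halving.
\end{theorem}

This reduction stores $n^2$ bits in the low-order digits of one number. It is natural to suspect that the equivalence is only an effect of unit-cost arithmetic on long numbers. Our next two theorems address this.

At any point of a comparison-addition computation, each register holds an affine form $f(w)=a\cdot w+a_0$ with integer coefficients. We call the algorithm {\em bounded} if these coefficients always have absolute value at most $U=n^{O(1)}$. On polynomially bounded integer weights, a bounded algorithm is an ordinary word RAM algorithm.

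We call a bounded algorithm {\em tame} if it satisfies the following. For each graph and each setting of the random bits there is a list, independent of the weights, of $n^{O(1)}$ sets of affine forms with integer coefficients in $[-U,U]$. In each comparison, the difference of the two compared forms is $f-f'$, where each of $f$ and $f'$ attains the minimum of a listed set at the input weights. A run that breaks this rule counts as an error.

A listed set may be exponentially large. For example, it may contain the lengths of all paths between two nodes, possibly with a fixed restriction on their interior nodes or on their number of edges. Sums of $O(1)$ such distances can be listed too. Thus the algorithms of Dijkstra and of Floyd and Warshall are tame. So is repeated squaring, also when it compares differences of entries as Fredman \cite{Fre76} does. There is no restriction on how the outcomes of the comparisons are processed, so fast matrix multiplication is allowed.

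\begin{theorem}\label{ca:thm}
Suppose that a comparison-addition algorithm computes the all-pairs sum for real weights in time $T(n)$.
\begin{itemize}
\item There is a comparison-addition algorithm for APSP with running time $\tilde O(T(3n))$.
\item If the given algorithm is tame, then the APSP algorithm can be made bounded. In particular, APSP with polynomially bounded integer weights takes $\tilde O(T(3n))$ time on the word RAM.
\end{itemize}
\end{theorem}

Tameness can be replaced by the hardness of the Short Integer Solution (SIS) problem, a standard assumption of lattice cryptography that we state as Assumption~\ref{sis:ass}. We can then even let the algorithm read the bits of the weights.

\begin{theorem}\label{sis:thm}
Under the SIS assumption, the following hold for every constant $\gamma>0$.
\begin{itemize}
\item A bounded algorithm for the all-pairs sum with running time $T(n)$ yields a bounded algorithm for APSP with running time $O(n^\gamma T(3n))$.
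\item Suppose that a word RAM algorithm, given integer weights of any length $b$, returns in time $T(n)b^{O(1)}$ integers $a_e$ such that $|a_e|\leq n^{O(1)}$ and $\sum_e a_ew_e=\APS(G)$. Then APSP with polynomially bounded integer weights takes $O(n^\gamma T(3n))$ time on the word RAM.
\end{itemize}
\end{theorem}

The {\em exponent} of a problem is the infimum of all $c$ for which it can be solved in $O(n^c)$ time.

\begin{corollary}
For real weights, the all-pairs sum, all-nodes sums, and APSP have a common exponent on the randomized real RAM. The same is true in the randomized comparison-addition model and, under the SIS assumption, for bounded algorithms.
\end{corollary}

We do not obtain a tight reduction for arbitrary word RAM algorithms that only handle short integer weights, or for unweighted graphs. Section~\ref{limit:sec} discusses this limitation.

For dynamic programs that use only minima and sums, the cubic bound does hold.

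\begin{theorem}\label{circuit:thm}
Every constant-free circuit of binary $\min$ and $+$ gates that computes the all-pairs sum of the complete graph on $n$ nodes, for all positive weights, has $\Omega(n^3)$ gates.
\end{theorem}

The reductions rest on the fact that the all-pairs sum is a piecewise linear function of the weights. Its derivative with respect to $w_e$ is the {\em load} of $e$, the number of pairs whose shortest path uses $e$. In Section~\ref{build:sec} we construct a graph whose loads tell, for all $n^2$ entries of a distance product at once, whether the entry lies below a given threshold. In Section~\ref{loads:sec} we obtain all loads from a single run of an algorithm for the sum.

This is in the spirit of the theorem of Baur and Strassen \cite{BS83} on arithmetic circuits, which Cygan, Gabow, and Sankowski \cite{CGS15} applied to graph problems. Our algorithms branch, however, and that creates a difficulty. Once an algorithm finds a linear relation among its inputs, it can return the right value by a formula with the wrong derivatives. We therefore perturb the weights, and show in Section~\ref{analysis:sec} that this removes the difficulty in each of our settings. Section~\ref{apsp:sec} completes the proofs of Theorems \ref{oracle:thm}--\ref{sis:thm}, and Section~\ref{circuit:sec} proves Theorem~\ref{circuit:thm}.

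\section{Constructing the graph}\label{build:sec}

The {\em distance product} of two real $n\times n$ matrices $A$ and $B$ is the matrix $P$ with $P_{ij}=\min_k(A_{ik}+B_{kj})$. A {\em threshold test} takes three matrices $A,B,C$ and reports, for every pair $(i,j)$, whether $P_{ij}<C_{ij}$.

We use a variant of the three-layer graph of \cite{CCK15}. Let $H$ be one plus the largest absolute value of an entry of $A$, $B$, or $C$. The graph $G(A,B,C)$ is the complete graph on three disjoint sets $I,K,J$ of $n$ nodes each. For $i\in I$, $k\in K$, and $j\in J$ we set
$$w_{ik}=5H+A_{ik}\ ,\qquad w_{kj}=5H+B_{kj}\ ,\qquad w_{ij}=10H+C_{ij}\ .$$
Edges inside a set have weight $5H$. We refer to the edges between $I$ and $J$ as {\em long} and to all others as {\em short}.

A {\em routing} of a weighted graph selects, for each unordered pair of nodes, a shortest path that has the fewest edges among the shortest paths of that pair. Its {\em load vector} $g$ records the number $g_e$ of selected paths through each edge $e$. Note that $0\leq g_e<n^2$ in a graph with $n$ nodes, and that $\APS(G)=g\cdot w$.

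\begin{lemma}\label{gadget:lemma}
In $G=G(A,B,C)$ we have
\begin{equation}\label{excess:eq}
\sum_e w_e-\APS(G)=\sum_{i,j}\max\{0,C_{ij}-P_{ij}\}\ .
\end{equation}
In every routing, the long edge $ij$ has load $0$ if $P_{ij}<C_{ij}$ and load $1$ otherwise.
\end{lemma}
\begin{proof}
Short edges have weights in $[4H,6H]$ and long edges have weights in $[9H,11H]$. A path with two or more edges has length at least $8H$, so each short edge is the only shortest path between its endpoints.

Now take $i\in I$ and $j\in J$. A path with three or more edges has length at least $12H$, and so does a path with two edges one of which is long. The remaining candidates are the edge $ij$ and the paths $i,k,j$ with $k\in K$. Hence $\dist(i,j)=10H+\min\{C_{ij},P_{ij}\}$, which gives \eqref{excess:eq}. We also see that a long edge can serve only the pair of its own endpoints. It is selected exactly when $C_{ij}\leq P_{ij}$, since ties go to the path with fewer edges.
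\end{proof}

\section{Computing the loads}\label{loads:sec}

In this section and the next, $G$ is any connected graph with $n$ nodes, edges $1,\ldots,m$, and positive weights $w$. Let $\mathcal A$ be a comparison-addition algorithm that computes the all-pairs sum on $G$, for any positive weights, in $T$ steps, where $m\leq T\leq n^{O(1)}$.

We run $\mathcal A$ on symbolically perturbed weights, as is common in computational geometry \cite{EM90}. Given integer vectors $y_1,\ldots,y_d\in\mathbb Z^m$, we represent a form $f(x)=a\cdot x+a_0$ by the tuple
$$\tup f=\bigl(f(w),\ a\cdot\one,\ a\cdot y_1,\ \ldots,\ a\cdot y_d\bigr)\ .$$
Algorithm~\ref{loads:alg} executes $\mathcal A$ on such tuples. It then passes backwards over the computation to find the coefficients of the form that $\mathcal A$ returned. Let $\Lambda$ be the least power of two that exceeds $n^2$.

\begin{algorithm}[h]
\caption{Differentiate one run of $\mathcal A$\label{loads:alg}}
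\KwIn{Graph $G$, weights $w$, perturbation vectors $y_1,\ldots,y_d$}
\KwOut{The tuple $\tup f$ of the output form $f$, and its coefficients $a_e$ modulo $\Lambda$}
\tcp{Forward pass}
Replace each weight $w_e$ by $(w_e,1,y_{1,e},\ldots,y_{d,e})$ and the constant $1$ by $(1,0,\ldots,0)$\;
Run $\mathcal A$, adding and subtracting tuples by component and comparing them lexicographically. Record the operands of every addition and subtraction\;
\tcp{Backward pass, modulo $\Lambda$}
Set $\mu(z)\gets1$ for the output value $z$, and $\mu\gets0$ for all other values\;
\ForEach{recorded operation $z\gets x\pm x'$, from last to first}{
$\mu(x)\gets\mu(x)+\mu(z)$\;
$\mu(x')\gets\mu(x')\pm\mu(z)$\;}
\Return{the output tuple, and $\mu(w_e)$ for all edges $e$}
\end{algorithm}

Each step of the backward pass substitutes $x\pm x'$ for $z$ in an expression for the output. At the end the expression involves only the inputs, so $\mu(w_e)\equiv a_e \pmod\Lambda$. If $a$ is a load vector, then these residues equal $a$.

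\paragraph*{Running time}
The algorithm takes $O(dT)$ time for $d\geq1$. In general we keep all components of a tuple in real registers. If $\mathcal A$ is bounded and the perturbation has polynomially bounded entries, then every component except the first fits in $O(1)$ words. In this case Algorithm~\ref{loads:alg} is itself bounded.

\paragraph*{Choosing the perturbation}
For a general algorithm we use one vector with exponentially growing entries. For a tame algorithm we use one random vector with small entries. For a bounded algorithm we use $n^{\beta}$ such random vectors, where $\beta>0$ is an arbitrarily small constant.

\section{Correctness}\label{analysis:sec}

We first check that the forward pass is a run of $\mathcal A$ on a legal input. We then treat the three perturbations in Sections \ref{long:sec}--\ref{sis:sec}.

\begin{lemma}\label{sim:lemma}
Fix $y_1,\ldots,y_d$ and a bound $R\geq 2^{T+1}+n^2$. For all sufficiently small $\theta>0$, the weights
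\begin{equation}\label{perturbed:eq}
w^\theta=w+\theta\one+\theta^2y_1+\cdots+\theta^{d+1}y_d
\end{equation}
are positive and have the following properties.
\begin{enumerate}
\item[(i)] For every form $f$ with integer coefficients in $[-R,R]$, the sign of $f(w^\theta)$ is the lexicographic sign of $\tup f$.
\item[(ii)] For every setting of the random bits, the forward pass follows the run of $\mathcal A$ on $w^\theta$.
\item[(iii)] Every routing for $w^\theta$ is a routing for $w$.
\item[(iv)] Let $g$ be the load vector of a routing for $w^\theta$, viewed as a linear form. If the run on $w^\theta$ is correct and returns the form $f$, then $\tup f=\tup g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The value $f(w^\theta)$ is a polynomial in $\theta$ whose coefficients, in increasing order of degree, are the components of $\tup f$. There are finitely many forms, so (i) holds for small $\theta$. The coefficients in a register are at most $2^T$ in absolute value. We get (ii) by applying (i) to the difference of two registers, and (iii) by applying it to the difference of two simple paths. In a correct run $(f-g)(w^\theta)=0$, so (iv) also follows from (i).
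\end{proof}

The input $w^\theta$ does not depend on the random bits of $\mathcal A$. For every fixed perturbation, the run is therefore correct with probability at least $1-1/n$.

\subsection{A perturbation with long numbers}\label{long:sec}

\begin{lemma}\label{long:lemma}
A load vector can be computed in the comparison-addition model in $O(T+m\log n)$ time, with error probability at most $1/n$.
\end{lemma}
\begin{proof}
Compute all powers of two up to $\Lambda^{m+1}$ by $O(m\log n)$ doublings. Take $d=1$ and $y_{1,e}=\Lambda^e$. In a correct run, the last component of the output is $\sum_e g_e\Lambda^e$ for a load vector $g$, by Lemma~\ref{sim:lemma}. We read its binary digits by comparing with the stored powers and subtracting them, from the largest down. Since $0\leq g_e<\Lambda$, these digits give $g$.
\end{proof}

\subsection{Tame algorithms}\label{tame:sec}

We use the isolation lemma of Mulmuley, Vazirani, and Vazirani \cite{MVV87}, in the form given by Klivans and Spielman \cite{KS01}. We include its short proof.

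\begin{lemma}\label{iso:lemma}
Let $X$ be a set of integer vectors in $[-U,U]^m$ and let $y$ be uniform in $\{0,\ldots,q-1\}^m$. The probability that two different vectors $a\in X$ minimize $a\cdot y$ is at most $2Um/q$.
\end{lemma}
\begin{proof}
Fix all coordinates of $y$ but $y_e$. The minimum is a concave piecewise linear function of $y_e$ with integer slopes in $[-U,U]$, so it has at most $2U$ breakpoints. If two minimizers differ in coordinate $e$, then $y_e$ is a breakpoint. Now take a union bound over $e$.
\end{proof}

\begin{lemma}\label{tame:lemma}
If $\mathcal A$ is tame, then a bounded algorithm computes a load vector in $O(T)$ time, with error probability at most $2/n$.
\end{lemma}
\begin{proof}
Let $L=n^{O(1)}$ bound the length of the list in the definition of tameness. Let $q=n^{O(1)}$ be a power of two with $q\geq 2UmnL^2$. We run Algorithm~\ref{loads:alg} with a single vector $y$, uniform in $\{0,\ldots,q-1\}^m$, and return the coefficients it finds.

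For the analysis we consider an {\em ideal run}. It uses the same random bits, but its perturbation consists of $y$ followed by all $m$ unit vectors. By Lemma~\ref{sim:lemma}, with $R\geq2U$, this is a run of $\mathcal A$ on a legal input. With probability at least $1-1/n$ it is correct and obeys the rule of tameness. The last $m$ components of an ideal tuple are the coefficients $a_e$ themselves. So in this event, Lemma~\ref{sim:lemma}(iii) and (iv) show that the coefficient vector of the ideal output is a load vector for $w$.

The actual tuples are the first three components of the ideal ones. The two runs therefore agree unless the ideal run has a {\em collision}. By this we mean a comparison whose difference is a nonzero form, but has zeros in the first three components.

We bound the probability that the ideal run obeys the rule and has a collision. Fix the random bits of $\mathcal A$, and with them the list. At a collision the difference is $f-f'$, where $f\neq f'$ attain the minima of listed sets $F$ and $F'$ at the ideal input. By Lemma~\ref{sim:lemma}(i), their three-component tuples are lexicographically smallest in $F$ and in $F'$, respectively. These two tuples are equal, so they are smallest in $F\cup F'$.

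Let $X$ consist of the coefficient vectors $a$ of those forms in $F\cup F'$ whose first two components are lexicographically smallest. This set depends on $F$, $F'$, and $w$, but not on $y$. The forms $f$ and $f'$ have different coefficient vectors, since they are different and agree at $w$. Both vectors minimize $a\cdot y$ over $X$. By Lemma~\ref{iso:lemma} and a union bound over $F$ and $F'$, this happens with probability at most $2UmL^2/q\leq1/n$.
\end{proof}

\subsection{Algorithms with small output coefficients}\label{sis:sec}

Short perturbations always satisfy some linear relations with small coefficients, and an algorithm that is not tame is free to search for them. We show that to return the right value with wrong coefficients, it must actually find one.

\begin{assumption}[SIS]\label{sis:ass}
For every integer $c\geq1$ there is a $c'$ with the following property. Let $q$ be the least power of two above $d^{c'}$, and let $Y$ be a uniformly random $d\times d^c$ matrix over $\{0,\ldots,q-1\}$. Every family of circuits of size $d^{O(1)}$, given $Y$, has probability $d^{-\omega(1)}$ of finding an integer vector $r\neq0$ with $\|r\|_\infty\leq d^c$ and $Yr\equiv0\pmod q$.
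\end{assumption}

This problem was introduced by Ajtai \cite{Ajt96}. Its hardness follows from the worst-case hardness of approximating standard lattice problems within polynomial factors \cite{Ajt96,MR07}.

\begin{lemma}\label{sis:lemma}
Under Assumption~\ref{sis:ass}, the following hold for every constant $\beta>0$ and all sufficiently large $n$, with error probability at most $2/n$.
\begin{enumerate}
\item[(a)] If $\mathcal A$ is bounded, then a bounded algorithm computes a load vector in $O(n^\beta T)$ time.
\item[(b)] Given an algorithm as in the second part of Theorem~\ref{sis:thm}, a load vector for polynomially bounded integer weights can be computed on the word RAM in $T(n)\,(n^\beta\log n)^{O(1)}$ time. The exponent $O(1)$ does not depend on $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases let $U=n^{O(1)}$ bound the coefficients. Put $d=\lceil n^\beta\rceil$, choose $c$ with $d^c\geq U+n^2\geq m$, and take $q$ from the assumption. Let $y_1,\ldots,y_d$ be the rows of a uniformly random $d\times m$ matrix $Y$ over $\{0,\ldots,q-1\}$. For the analysis, let $g=g(Y)$ be the load vector obtained by running Dijkstra's algorithm on the perturbed tuples from each node, with a fixed rule for ties. By Lemma~\ref{sim:lemma}, $g$ is a load vector for $w^\theta$ and for $w$.

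(a) We run Algorithm~\ref{loads:alg} and return the coefficients it finds. Let $a$ be the coefficient vector of the output form. If the run is correct, then $Y(a-g)=0$ by Lemma~\ref{sim:lemma}(iv). It suffices to show that the event
\begin{equation}\label{bad:eq}
a\neq g\quad\text{and}\quad Y(a-g)=0
\end{equation}
has probability at most $1/n$.

Suppose that for infinitely many $n$ this fails on some input $(G,w)$. The vectors $a$ and $g$ depend on $w$ only through the signs of forms with integer coefficients in $[-2U,2U]$. Prescribing all these signs gives a feasible system of linear equations and strict inequalities in $m$ variables, with coefficients of $O(\log n)$ bits. Such a system has a rational solution of bit length $n^{O(1)}$, however many constraints it has \cite[Chapter~10]{Sch86}. We replace $w$ by this solution.

Now a circuit of size $n^{O(1)}=d^{O(1)}$ can compute $a$ and $g$ from $Y$. It has $G$, $w$, and the best setting of the random bits built in, and it keeps the full coefficient vector of each register. Given an SIS instance, it uses the first $m$ columns as $Y$ and outputs $a-g$, padded with zeros. In the event \eqref{bad:eq} this is a solution, because $\|a-g\|_\infty\leq U+n^2$. The circuit succeeds with probability more than $1/n=d^{-O(1)}$ for infinitely many $d$, contradicting the assumption.

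(b) Let $1/\theta=n^{O(1)}$ be a power of two that exceeds $2(U+n^2)mq$. The weights $\theta^{-(d+1)}w^\theta$ are positive integers of $O(d\log n)$ bits. We run the given algorithm on them and return its vector $a$.

For a linear form $r$ with integer coefficients of absolute value at most $U+n^2$, all components of $\tup r$ are integers. Those after the first have absolute value less than $1/(2\theta)$. So the sign of $r\cdot w^\theta$ is the lexicographic sign of $\tup r$ for this explicit $\theta$. It follows that $g$ is a load vector for $w^\theta$, and that a correct answer satisfies $Y(a-g)=0$. The event \eqref{bad:eq} has probability at most $1/n$ by the same circuit argument, where now $w$ is already short.
\end{proof}

Asking an algorithm to express its output in terms of its inputs, as in (b), is analogous to the algebraic group model in cryptography \cite{FKL18}.

\section{All-pairs shortest paths}\label{apsp:sec}

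By Lemma~\ref{gadget:lemma}, one load vector answers one threshold test. We next show that a few tests suffice for APSP. We then show how to perform a test when only the value of the all-pairs sum is available.

\subsection{From threshold tests to distances}

With real entries we cannot use binary search on the values. Instead, we repeatedly replace each entry by a random better candidate, and we find the candidates by the witness sampling method of \cite{Sei95,AGMN92}. This step uses standard ideas; see \cite{CVX22} for related reductions from real APSP.

\begin{lemma}\label{tests:lemma}
A bounded algorithm solves APSP using $O(\log^4n)$ threshold tests on $n\times n$ matrices and $O(n^2)$ additional time per test. If the tests are answered correctly, its error probability is at most $1/n$.
\end{lemma}
\begin{proof}
We first compute the distance product $P$ of $A$ and $B$, with the middle index in $\{0,\ldots,n-1\}$. We maintain a matrix $C$ in which each entry $C_{ij}$ is $A_{ik}+B_{kj}$ for some $k$, starting with $k=0$. Let
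$$S_{ij}=\{k\mid A_{ik}+B_{kj}<C_{ij}\}\ .$$
For any set $Q$ of indices, one test tells us for all $(i,j)$ whether $Q$ meets $S_{ij}$. To do so we replace $A_{ik}$ by $2H$ for $k\notin Q$, where $H$ bounds the absolute values of the entries of $A$, $B$, and $C$.

We work in rounds. In a round, for each $\ell=1,\ldots,\lceil\log_2 2n\rceil$, we draw a set $Q_\ell$ that contains each index independently with probability $2^{-\ell}$. For each bit position, we test the subset of $Q_\ell$ in which that bit is $1$. The answers for $(i,j)$ spell a number, which is $k$ whenever $Q_\ell\cap S_{ij}=\{k\}$. At the end of the round we lower $C_{ij}$ to the best value offered by a valid index spelled for $(i,j)$, if that is an improvement.

Suppose that $s=|S_{ij}|\geq1$ at the start of a round. Consider the $\ell$ for which $p=2^{-\ell}$ satisfies $1/(4s)<p\leq1/(2s)$. For each $k\in S_{ij}$,
$$\Pr[Q_\ell\cap S_{ij}=\{k\}]=p(1-p)^{s-1}\geq\frac1{8s}\ .$$
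These events are disjoint. So with probability at least $1/16$ we find one of the best $\lceil s/2\rceil$ indices, and then $|S_{ij}|$ drops below $s/2$. The set never grows. By a Chernoff bound and a union bound, after $O(\log n)$ rounds all sets are empty with probability at least $1-n^{-2}$. Then $C=P$. We have used $O(\log^3n)$ tests.

To solve APSP, let $D$ be one plus the largest absolute weight, and give each missing edge the weight $2nD$. This creates no negative cycle and preserves all finite distances. The unreachable pairs are those whose new distance exceeds $nD$. We put zeros on the diagonal of the weight matrix and square it $\lceil\log_2n\rceil$ times. Each entry we maintain is the length of a walk with at most $2n$ edges, so all coefficients are polynomially bounded.
\end{proof}

The entries are lengths of walks even when some tests are answered incorrectly. Running the algorithm twice and taking the entrywise minimum therefore squares the error probability. It is thus enough to achieve error probability $\tilde O(1/n)$.

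\begin{proof}[Proof of Theorems \ref{ca:thm} and \ref{sis:thm}]
We answer each test in Lemma~\ref{tests:lemma} by computing a load vector of $G(A,B,C)$, which has $3n$ nodes, and applying Lemma~\ref{gadget:lemma}. For the two parts of Theorem~\ref{ca:thm} we use Lemmas \ref{long:lemma} and~\ref{tame:lemma}. For Theorem~\ref{sis:thm} we use Lemma~\ref{sis:lemma}, with $\beta$ sufficiently small in terms of $\gamma$. Each test uses fresh random bits, so the total error probability is $O(\log^4n/n)$.

The weights of $G(A,B,C)$ are affine forms in the input weights with polynomially bounded integer coefficients. So the whole algorithm is bounded whenever the load computation is. For the same reason, these weights are polynomially bounded integers whenever the input weights are.
\end{proof}

\subsection{Threshold tests from the value of the sum}

Lemma~\ref{long:lemma} simulates an infinitesimal perturbation, which requires access to the steps of the algorithm. Without such access we must perturb by an actual real number, smaller than every relevant gap. These gaps are unknown and may lie at $n^2$ different scales. We use the all-pairs sum itself to find the smallest one.

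\begin{lemma}\label{black:lemma}
A threshold test can be answered, with error probability at most $1/n$, using $O(\log^2n)$ all-pairs sums of graphs with $3n$ nodes and $O(n^2\log^2n)$ additional time. The only operations on reals are addition, subtraction, comparison, and halving.
\end{lemma}
\begin{proof}
Number the positions $(i,j)$ by $e=1,\ldots,n^2$, and define the {\em slack} $s_e=\max\{0,C_e-P_e\}$. We have to find the positions with positive slack. With $H$ as in Section~\ref{build:sec}, we have $P_e\geq-2H$ and $s_e\leq3H$. By \eqref{excess:eq}, for any matrix $Z$ one all-pairs sum gives
$$\Psi(Z)=\sum_e\max\{0,Z_e-P_e\}\ .$$
Given a set $X$ of positions and a number $\tau\geq0$, take $Z_e=C_e-\tau$ on $X$ and $Z_e=-2H$ elsewhere. Then $\Psi(Z)$ equals
$$\psi(X,\tau)=\sum_{e\in X}\max\{0,s_e-\tau\}\ .$$
Three such values give
\begin{equation}\label{tent:eq}
\psi(X,0)-2\psi(X,\tau/2)+\psi(X,\tau)=\sum_{e\in X}\max\bigl\{0,\min\{s_e,\tau-s_e\}\bigr\}\ .
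\end{equation}
This is positive exactly when some $e\in X$ has $0<s_e<\tau$.

We order the positions at random, as in \cite{Cha99}, and start with $\tau=4H$. By binary search over prefixes, using \eqref{tent:eq}, we find the first position $e$ with $0<s_e<\tau$. We compute $s_e$ directly in $O(n)$ time, set $\tau\gets s_e$, and repeat until there is no such position.

Each position found is a strict left-to-right minimum among the positive slacks. The number of these minima is dominated by a sum of at most $n^2$ independent indicators with means $1,\frac12,\frac13,\ldots$. It is therefore $O(\log n)$ with probability at least $1-1/n$, and we give up if this bound is exceeded. Each search uses $O(\log n)$ sums.

At the end, $\tau$ is positive and no larger than any positive slack. For $Z_e=C_e-\tau2^{-e}$ we then have
$$\Psi(C)-\Psi(Z)=\sum_{e\,:\,s_e>0}\tau2^{-e}\ .$$
Each number $\tau2^{-e}$ exceeds the sum of all later ones. So one pass of comparisons and subtractions identifies the terms that are present.
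\end{proof}

Theorem~\ref{oracle:thm} follows from Lemmas \ref{tests:lemma} and~\ref{black:lemma}. The use of long numbers for distance products goes back to Yuval \cite{Yuv76}, who encoded the weights as exponents.

\section{Hardness for $(\min,+)$ circuits}\label{circuit:sec}

Kerr \cite{Ker70} showed that $(\min,+)$ circuits need $\Omega(n^3)$ gates to compute a distance product. Our reductions leave the circuit model, so we prove Theorem~\ref{circuit:thm} directly.

Each gate $h$ {\em produces} a set $X_h$ of integer vectors. An input produces its unit vector, a $\min$ gate produces the union of the sets of its operands, and a $+$ gate produces their Minkowski sum. The value of $h$ is then $\min_{x\in X_h}x\cdot w$. A set $X$ is a {\em Sidon set} if the sum $x+x'$ of two of its elements determines the multiset $\{x,x'\}$. The following lemma is a weak form of a bound of Gashkov and Sergeev \cite{GS12}.

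\begin{lemma}\label{sidon:lemma}
A circuit that produces a Sidon set $X$ with $|X|\geq2$ has at least $|X|/2$ $\min$ gates.
\end{lemma}
\begin{proof}
We may assume that each gate $h$ has a path to the output, so $X_h+z\subseteq X$ for some vector $z$. Call $h$ {\em wide} if $|X_h|\geq2$. For a wide gate this vector $z=z_h$ is unique. Otherwise, distinct $x,x'\in X_h$ and distinct $z,z'$ would give $(x+z)+(x'+z')=(x+z')+(x'+z)$, against the Sidon property. It follows that a wide $+$ gate has exactly one wide operand.

Trace an element of $X$ down from the output, writing it as $z_h+x$ with $x\in X_h$ at each wide gate $h$. At a $+$ gate move to the wide operand, and at a $\min$ gate move to an operand that contains $x$. We leave the wide gates at some $\min$ gate $h$, through an operand that produces a single vector. The gate and this operand determine the element, so each $\min$ gate accounts for at most two elements.
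\end{proof}

\begin{proof}[Proof of Theorem~\ref{circuit:thm}]
Split the nodes into sets $I,K,J$ of size at least $\lfloor n/3\rfloor\geq2$. Let $w^0$ give weight $2$ to the edges between $I$ and $J$, and weight $1$ to all other edges. Replace each $\min$ gate whose operands have different values at $w^0$ by its smaller operand. The new circuit produces the set $X^0$ of those output vectors $x$ that minimize $x\cdot w^0$.

Write $u_e$ for the unit vector of the edge $e$, and let $t_{ikj}=u_{ik}+u_{kj}-u_{ij}$. At $w^0$, a pair $(i,j)\in I\times J$ may use its own edge or any path $i,k,j$ with $k\in K$. Every other pair must use its own edge. Hence the derivative of the all-pairs sum at $w^0$ in a direction $v$ is $\min_{x\in\Pi}x\cdot v$, where
$$\Pi=\one+\sum_{i,j}\mathrm{conv}\bigl(\{0\}\cup\{t_{ikj}\mid k\in K\}\bigr)\ .$$
The derivative of the circuit is $\min_{x\in X^0}x\cdot v$. The two agree for all $v$, so $\mathrm{conv}(X^0)=\Pi$. In particular, $X^0$ contains all vertices of $\Pi$.

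Let $v$ equal $2$ on the edges that meet $K$ and $0$ on the other edges. Its only minimizer in $\Pi$ is $\one$. If we lower $v_{ik}$ and $v_{kj}$ to $-1$, then its only minimizer is $\one+t_{ikj}$. So $X^0$ contains $\one$ and the set $X^1=\{\one+t_{ikj}\mid i\in I,\,k\in K,\,j\in J\}$.

Define the {\em degree} of a vector as the sum of its coordinates on $I\times K$. The vector $\one$ has the smallest degree in $\Pi$. A point of $\Pi$ whose degree is larger by one is $\one$ plus a convex combination of the vectors $t_{ikj}$. If this point is integral, then its coordinates on $I\times K$ and on $I\times J$ force the combination to have a single term. So $X^1$ is exactly the part of $X^0$ whose degree is one above the minimum.

We now keep two sets for each gate: its vectors of minimum degree, and its vectors of the next degree. We omit empty sets. At a $\min$ gate, each of the two sets is a union of at most two sets kept for the operands. At a $+$ gate, the first set is one Minkowski sum and the second is a union of at most two Minkowski sums. This gives a circuit that produces $X^1$ and has at most two $\min$ gates for each original gate.

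Finally, $X^1$ is a Sidon set. The vector $t_{ikj}+t_{i'k'j'}$ determines the multiset of edges of the two triangles. If the triangles differ, then some node lies in only one of them, and its two edges identify that triangle. By Lemma~\ref{sidon:lemma}, the original circuit has at least $\lfloor n/3\rfloor^3/4$ gates.
\end{proof}

\section{Extensions and Comments}

\subsection{Betweenness centrality}

When shortest paths are unique, $g_e$ is the betweenness centrality of the edge $e$. The betweenness of a node $v$, counted over unordered pairs, is $\frac12\bigl(\sum_{e\ni v}g_e-(n-1)\bigr)$. The lemmas of Section~\ref{analysis:sec} change only the weights and not the graph. So on any family of graphs, a comparison-addition algorithm for the all-pairs sum with running time $T$ gives all betweenness values in $O(T+m\log n)$ time, provided that shortest paths are unique. If the algorithm is tame, then $O(T)$ time and short numbers suffice.

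\subsection{Sparse graphs}

Our equivalence is in terms of $n$, and the graph of Section~\ref{build:sec} is dense. With $m$ edges we can still recover $m$ prescribed distances.

\begin{lemma}
In a connected undirected graph with polynomially bounded positive integer weights, the distances of any $m$ pairs can be found from $O(\log n)$ load vectors of graphs with $3n$ nodes and $O(m)$ edges.
\end{lemma}
\begin{proof}
Let $M$ be $n$ times the largest weight. Attach two new nodes $v'$ and $v''$ to each node $v$ by edges of weight $M$. For each given pair $(s,t)$, add an edge $s't''$ of weight $2M+\tau_{st}$, where $0\leq\tau_{st}<M$. All distances are less than $3M$, whereas a path that contains $s't''$ and another edge has length at least $3M$. So the load of $s't''$ is $1$ if $\tau_{st}\leq\dist(s,t)$ and is $0$ otherwise. We perform binary search on all the thresholds in parallel.
\end{proof}

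\subsection{Limitations}\label{limit:sec}

Suppose that an algorithm handles only weights of $O(\log n)$ bits and returns only the digits of the sum. A call to it reveals $O(\log n)$ bits, and there may be no linear form to differentiate. Our methods do not apply to such an algorithm, so the question remains open for short integer weights and for unweighted graphs.

This also explains why we need tameness or the SIS assumption in order to work with short numbers. An arbitrary comparison-addition algorithm could recognize that its input has a short description and pass it to an integer routine of this kind.

We also do not obtain a tight reduction to the 1-median. The derivative of $\min_v\W(v)$ describes a single shortest-path tree, which is too little information for our approach.

\section{Conclusion}

Sampling makes the average distance much easier to approximate than the distance matrix. We showed that for exact computation with real weights this advantage disappears. On the real RAM and in the comparison-addition model, the average distance, the sums $\W(v)$, and APSP have the same randomized complexity in terms of $n$, up to polylogarithmic factors. This holds whatever the exponent of APSP turns out to be. It would be interesting to know whether the same is true for all word RAM algorithms on short integer weights.

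\begin{thebibliography}{99}
\small

\bibitem{AGV15} A.~Abboud, F.~Grandoni, and V.~Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP and diameter. In {\em SODA}, 2015.

\bibitem{Ajt96} M.~Ajtai. Generating hard instances of lattice problems. In {\em STOC}, 1996.

\bibitem{AV26} J.~Alman and V.~Vassilevska Williams. Preprint on truly subcubic APSP, 2026. The result is quoted here as stated in arXiv:2612.10885, Section~1.1.

\bibitem{AGMN92} N.~Alon, Z.~Galil, O.~Margalit, and M.~Naor. Witnesses for Boolean matrix multiplication and for shortest paths. In {\em FOCS}, 1992.

\bibitem{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives. {\em Theoret. Comput. Sci.}, 22, 1983.

\bibitem{Cha99} T.~M. Chan. Geometric applications of a randomized optimization technique. {\em Discrete Comput. Geom.}, 22, 1999.

\bibitem{CVX22} T.~M. Chan, V.~Vassilevska Williams, and Y.~Xu. Hardness for triangle problems under even more believable hypotheses: Reductions from real APSP, real 3SUM, and OV. In {\em STOC}, 2022.

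\bibitem{CCK15} S.~Chechik, E.~Cohen, and H.~Kaplan. Average distance queries through weighted samples in graphs and metric spaces: High scalability with tight statistical guarantees. In {\em APPROX/RANDOM}, 2015. arXiv:1503.08528.

\bibitem{CGS15} M.~Cygan, H.~N. Gabow, and P.~Sankowski. Algorithmic applications of Baur--Strassen's theorem: Shortest cycles, diameter, and matchings. {\em J. ACM}, 62, 2015.

\bibitem{EM90} H.~Edelsbrunner and E.~P. M\"ucke. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. {\em ACM Trans. Graph.}, 9, 1990.

\bibitem{EZ26} I.~B. Essayag and A.~L. Zabokritskiy (Yohananov). Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.

\bibitem{FPS26} N.~Fischer, A.~Polak, and J.~Schmidt. Real-to-integer reduction for all-pairs shortest paths. arXiv:2611.04847, 2026.

\bibitem{Fre76} M.~L. Fredman. New bounds on the complexity of the shortest path problem. {\em SIAM J. Comput.}, 5, 1976.

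\bibitem{FKL18} G.~Fuchsbauer, E.~Kiltz, and J.~Loss. The algebraic group model and its applications. In {\em CRYPTO}, 2018.

\bibitem{GS12} S.~B. Gashkov and I.~S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. {\em Sb. Math.}, 203, 2012.

\bibitem{Ker70} L.~R. Kerr. {\em The effect of algebraic structure on the computational complexity of matrix multiplication}. PhD thesis, Cornell University, 1970.

\bibitem{KS01} A.~R. Klivans and D.~A. Spielman. Randomness efficient identity testing of multivariate polynomials. In {\em STOC}, 2001.

\bibitem{LVW18} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In {\em SODA}, 2018.

\bibitem{MR07} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. {\em SIAM J. Comput.}, 37, 2007.

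\bibitem{MP88} B.~Mohar and T.~Pisanski. How to compute the Wiener index of a graph. {\em J. Math. Chem.}, 2, 1988.

\bibitem{MVV87} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 7, 1987.

\bibitem{Pet04} S.~Pettie. A new approach to all-pairs shortest paths on real-weighted graphs. {\em Theoret. Comput. Sci.}, 312, 2004.

\bibitem{Sch86} A.~Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sei95} R.~Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. {\em J. Comput. System Sci.}, 51, 1995.

\bibitem{VW18} V.~Vassilevska Williams and R.~Williams. Subcubic equivalences between path, matrix, and triangle problems. {\em J. ACM}, 65, 2018.

\bibitem{Yuv76} G.~Yuval. An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. {\em Inform. Process. Lett.}, 4, 1976.

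\end{thebibliography}

\end{document}
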